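\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hc}{\hat{c}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\bA}{\bar{A}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\SetKwInput{KwPara}{Parameters}

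\title{Distribution-Free Joint Dimensionality Reduction\\from Dyadic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable embeddings reduce the features of two types of entities to a few variables that explain their interaction. Existing guarantees for an unknown link function concern independent pairs with Gaussian features, and fail for even links. In applications, however, the data are dyadic: each entity occurs in several pairs. We show that a bounded number of responses per entity removes the need for a model of the features. For any fixed link with $L$-th order algebraic structure, in a sense we define, a polynomial-time algorithm learns approximately sufficient separable embeddings of $n$-dimensional features from $O(n^L)$ responses. The link is unknown, and the feature distribution is arbitrary apart from one moment condition on the true indices. The case $L=1$ gives linear embeddings from $O(n)$ responses, and contains all injective links as well as the usual rectified and even ones. Low-degree lower bounds indicate that the exponent $L$ is optimal, and that with independent pairs no fixed exponent suffices even for injective links. For smooth injective links and regular features, we attain the minimax subspace error $\sqrt{n/m}$, where $m$ counts responses rather than entities. Our feature selection method has a sample complexity that is additive in the two sparsity levels.
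\end{abstract}

\section{Introduction}

Supervised dimensionality reduction (DR) looks for a few combinations of the features that carry all the information about a response. Inverse moment methods, such as sliced inverse regression \cite{Li1991} and principal Hessian directions \cite{Li1992}, are fast, but rely on Gaussian or similarly symmetric features. Forward methods \cite{Xia2002} avoid this assumption at the price of high-dimensional smoothing and non-convex optimization. Even for Gaussian features in $\bbR^n$, the sample size needed by efficient algorithms is governed by $n^{\max\{1,k^\star/2\}}$, where the generative leap $k^\star$ of the link can be arbitrarily large \cite{Damian2025}. Recent extensions treat spherically invariant \cite{Latourelle2026} and log-concave \cite{Diakonikolas2026} features.

Li, Wen, Cheng, and Bresler \cite{Li2021} studied joint DR, in which a response depends on two feature vectors $a$ and $b$ through $U^Ta$ and $V^Tb$. Their spectral method recovers $U$ and $V$ from a nearly linear number of samples, provided that the features are Gaussian, the pairs are independent, and a certain moment matrix is non-singular. The last condition excludes even links. Their application to gene-disease association lies outside this theory in two respects. Nothing makes its features Gaussian, and its samples are entries of one table, so that every gene and every disease is used many times.

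Previous guarantees for such dyadic data restrict the link. Inductive matrix completion assumes that it is bilinear \cite{Jain2013,Zilber2022}. Zhong et al.\ \cite{Zhong2018} allowed a known activation function and assumed Gaussian features; their local analysis uses a nearly linear sample size, and their initialization a polynomial one. Ganti et al.\ \cite{Ganti2015} allowed an unknown monotone link, but had no features. In network analysis, Zhao et al.\ \cite{Zhao2022} used a network to supervise the reduction of node covariates. Fuchs-Kreiss and Levin \cite{Fuchs2025} related high-dimensional covariates to the spectral embedding of a random dot product graph, by regression and by canonical correlation. We are not aware of a polynomial-time method that achieves linear sample complexity when both the link and the feature distribution are unknown.

This paper shows that the repeated use of entities is what makes a model of the features unnecessary. The table of responses alone reveals which entities behave alike. It therefore supplies an almost noiseless label for each entity, and such labels can be fitted by convex programming under any feature distribution. We obtain the following results.

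\begin{enumerate}
\item We define the \emph{degree} of a link. Every link of degree at most $2L$ can be learned in polynomial time from $O(n^L)$ responses, under arbitrary feature distributions (Theorem \ref{thm:main}). For $L=1$ the embeddings are linear and the sample complexity is $O(n)$. This case covers every example link in \cite{Li2021}, including the pathological one.

\item For injective links and regular, possibly non-Gaussian features, we recover the subspaces themselves. For smooth links, the error attains the minimax rate $\sqrt{n/m}$ over a wide range of designs (Theorem \ref{thm:rate}).

\item For links of degree one and embeddings with $s_1$ and $s_2$ nonzero rows, $O((s_1+s_2)\log n)$ responses suffice (Theorem \ref{thm:sparse}). The bound in \cite{Li2021} is $O(s_1s_2\log^2 n)$, for independent Gaussian pairs.

\item For low-degree polynomial tests, the exponent $L$ cannot be improved, and independent pairs can require an arbitrarily large power of $n$ for links that dyadic data resolve with $O(n)$ responses (Theorem \ref{thm:lower}).
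\end{enumerate}

Several ingredients are borrowed. Comparing entities by their rows in a table is standard in graphon estimation \cite{Chatterjee2015,Abbe2020} and network econometrics \cite{Auerbach2019}. We also use a multiclass hinge loss \cite{Crammer2001}, trace constraints \cite{Srebro2005}, random projection of large-margin classifiers \cite{Arriaga2006}, and Maurey's sampling argument \cite{Pisier1981}.

\section{Embedding Models for Dyadic Data}

We observe i.i.d.\ copies $\{a_i\}_{i=1}^N$ of $a\in\bbR^{n_1}$ and, independently, i.i.d.\ copies $\{b_j\}_{j=1}^N$ of $b\in\bbR^{n_2}$. Let $n=\max\{n_1,n_2\}$. For unknown $U\in\bbR^{n_1\times r}$ and $V\in\bbR^{n_2\times r}$, define the indices $u=U^Ta$ and $v=V^Tb$. Each pair $(i,j)$ enters the observed set $\Omega$ independently with probability $d/N$, where $1\le d\le N$. Given the features and $\Omega$, the real responses are independent, and
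\begin{align}
y_{ij}\sim \mathsf{P}(\,\cdot\mid u_i,v_j),\qquad (i,j)\in\Omega .
\end{align}
Thus there are $d$ responses per entity on average, and $m=Nd$ in total. The \emph{link} $\mathsf P$ is an unknown probability kernel. The \emph{latent model} consists of $r$, the link, and the laws of $u$ and $v$. It is held fixed as $n$ grows. The conditional laws of $a$ given $u$, and of $b$ given $v$, are arbitrary.

We state all conditions, algorithms, and results for $a$. Those for $b$ follow by transposing the table.

\textbf{Profiles.} Let $t\sim N(0,1)$ be an independent threshold, let $F(u,v,t)=\mathsf P(y\le t\mid u,v)$, and let $\calH$ be the Hilbert space of square-integrable functions of $(v,t)$. The \emph{profile} of $u$ is
\[
T(u)=F(u,\cdot,\cdot)\in\calH .
\]
Two indices have the same profile exactly when they give the same response distribution with almost every partner. We call a finite-valued map $\hc$ on $\bbR^{n_1}$ \emph{$\eps$-sufficient} if, for a new entity $a$,
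\[
\bbE\,\big\|T(u)-\bbE[T(u)\mid \hc(a)]\big\|^2\le\eps .
\]
Conditional expectations on the two sides are commuting projections. Hence, if $\hc_1$ and $\hc_2$ are $\eps$-sufficient for $a$ and $b$, then a new pair satisfies
\[
\bbE\big(\bbP[y\le t\mid a,b,t]-\bbP[y\le t\mid \hc_1(a),\hc_2(b),t]\big)^2\le2\eps .
\]
Prediction for unseen entities then amounts to estimating a finite table of distributions.

\begin{definition}[Degree of a Link]\label{def:degree}
The link has degree at most $D$ if there are a Borel set $E_0\subset\bbR^r$ with $\bbP[u\in E_0]=1$, and polynomials $p_{T(u')}$ on $\bbR^r$ of degree at most $D$, indexed by profiles and with coefficients Borel in $u'\in E_0$, such that
\[
p_{T(u)}(u)<p_{T(u')}(u)\qquad\text{for all } u,u'\in E_0 \text{ with } T(u)\ne T(u').
\]
\end{definition}

The degree depends only on which indices share a profile, so the link itself need not be polynomial or even continuous. The definition resembles the description of elicitable properties by power diagrams \cite{Lambert2008}. In the following examples, $u$ and $v$ have positive densities, and $y$ is either $f(u,v)$ plus independent noise or a Bernoulli variable with mean $f(u,v)$.
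\begin{itemize}
\item If $T$ is injective on a Borel set of full measure, we call the link \emph{injective}. It has degree at most one: take $p_{T(u')}(u)=\norm{u'}^2-2u'^Tu$. The bilinear, bilinear logistic, and radial basis function links are injective.
\item If the level sets of $T$ are those of $\nabla\psi$ for a convex $\psi$, the degree is at most one: take minus the tangent plane of $\psi$ at $u'$. This covers $f=\operatorname{sign}(u^Tv)$, cosine similarity, and the rectified link $f=u_+^Tv_+$ of \cite{Zhong2018}.
\item If the level sets of $T$ are those of a polynomial map $\pi$ of degree $D$, the degree is at most $D$: take $\norm{\pi(u')}^2-2\pi(u')^T\pi(u)$. Thus $f=|u^Tv|$ has degree at most two. So does $f=\sum_l (u^{(l)}v^{(l)})^2$, on which the method of \cite{Li2021} fails.
\item If $T$ is at most $L$-to-one, the degree is at most $2L$: take $\prod_{u'':\,T(u'')=T(u')}\norm{u-u''}^2$.
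\end{itemize}

\section{Joint Dimensionality Reduction via Profile Slicing}

Algorithm \ref{alg:slice} groups entities with similar profiles, without looking at their features. The random thresholds retain the whole response distribution, and make tail conditions on $y$ unnecessary.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Profile Slicing}\label{alg:slice}
\KwIn{responses $\{y_{ij}\}_{(i,j)\in\Omega}$}
\KwPara{$\tau$, $h$}
1. Draw i.i.d.\ $t_j\sim N(0,1)$, and set $Y_{ij}=\mathbf 1\big((i,j)\in\Omega,\ y_{ij}\le t_j\big)$\;
2. Zero all rows and columns of $Y$ with more than $2d$ ones, and divide by $d$ to obtain $\hF$\;
3. Let $W\in\bbR^{N\times K}$ hold the right singular vectors of $\hF$ with singular values at least $\tau$\;
4. Let $z_i$ be the $i$-th row of $\sqrt N\,\hF W$, clipped to $[-1,1]^K$\;
5. Let $c(i)$ be the cell containing $z_i$ in the cubic grid of side $h$; discard empty cells\;
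\KwOut{$\{z_i\}_{i=1}^N$, $\{c(i)\}_{i=1}^N$}
\end{algorithm}

Given $\gamma\in(0,1)$, call two cells \emph{far} if their centers are more than $4\gamma$ apart. We only try to distinguish far cells. For functions $q_{cc'}=-q_{c'c}$ on $\bbR^{n_1}$, define
\begin{align}
\calL(q)&=\frac1N\sum_{i=1}^N\ \max_{c\text{ far from }c(i)}\big(1-q_{c(i)c}(a_i)\big)_+ , \label{eq:loss}\\
\hc(a)&=\text{the first cell $c$ such that $q_{cc'}(a)>0$ for every $c'$ far from $c$}. \label{eq:quant}
\end{align}
An empty maximum is zero, and $\hc(a)$ is the first cell if none qualifies. Let $x(a)$ be the vector of monomials of degree at most $L$ in $a$, and let $x_i=x(a_i)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Distribution-Free Embedding}\label{alg:embed}
\KwIn{features $\{a_i\}_{i=1}^N$, cells from Algorithm \ref{alg:slice}}
\KwPara{$L$, $\gamma$, $R$, $\ell$}
1. Minimize $\calL(q)$ to accuracy $\gamma$ over $q_{cc'}(a)=x(a)^T(Q_{cc'}-Q_{c'c})x(a)$, subject to $Q_{cc'}\succeq0$ and $\frac1N\sum_ix_i^TQ_{cc'}x_i\le R$\;
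2. Set $G_{cc'}=\ell^{-1/2}Z_{cc'}Q_{cc'}^{1/2}$, where $Z_{cc'}$ is a standard Gaussian matrix with $\ell$ rows\;
3. Define $\hc$ by \eqref{eq:quant}, using $\tilde q_{cc'}(a)=\norm{G_{cc'}x(a)}^2-\norm{G_{c'c}x(a)}^2$\;
\KwOut{embedding $a\mapsto(G_{cc'}x(a))_{c\ne c'}$, and its quantization $\hc$}
\end{algorithm}

\textbf{Error Analysis.} Our main result makes no assumption on the features beyond the law of their indices.

\begin{theorem}\label{thm:main}
Let $L\ge1$ be an integer. Suppose the link has degree at most $2L$, and $\bbE\norm u^{2L}<\infty$. For every $\eps\in(0,1)$, there are parameters for Algorithms \ref{alg:slice} and \ref{alg:embed} and a constant $C$, all depending only on $\eps$, $L$, and the latent model, with the following property. For all dimensions, embeddings, and feature distributions, if
\[
N\ge Cn^L\qquad\text{and}\qquad d\ge C,
\]
then with probability at least $1-\eps$ the embedding has at most $C$ coordinates, and $\hc$ takes at most $C$ values and is $\eps$-sufficient.
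\end{theorem}

With $d=C$, the sample complexity is $m=O(n^L)$. For $L=1$ we have $x(a)=(1,a)$, so the embedding is linear up to a shift. The features may be discrete, dependent, ill-conditioned, or heavy-tailed. The accuracy $\eps$ affects only the constant, whereas polynomial regression would generally need a degree, and hence a power of $n$, that grows as $\eps\to0$. We do not give explicit constants, and the embedding dimension in Theorem \ref{thm:main} may exceed $r$.

\textbf{Subspace Estimation.} In this generality $U$ is not identifiable: if $a=(u,u^3)$, either coordinate is a valid embedding. The next condition rules this out. Take $U$ with orthonormal columns, complete it to an orthogonal matrix $[U,\tU]$, and set $\mu(u)=\bbE[\tU^Ta\mid u]$ and $\xi=\tU^Ta-\mu(u)$. As in \cite{Li2021}, the error of an orthonormal $\hU\in\bbR^{n_1\times r}$ is $\dist(U,\hU)=\norm{\tU^T\hU}_\rmF$.

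\begin{definition}[Regular Features]
The features are $\Lambda$-regular if $\bbE[aa^T]=I$, $\bbE[\xi\xi^T]\succeq\Lambda^{-1}I$, and the sub-Gaussian norms of $a$, and of $\xi$ conditionally on $u$, are at most $\Lambda$.
\end{definition}

\begin{definition}[Smooth Injective Link]
Let $\beta=\lceil r/2\rceil$. The link is smooth injective if the support $\calS$ of $u$ is compact and convex with nonempty interior, $F$ has uniformly bounded $u$-derivatives up to order $\beta+1$ on a neighborhood of $\calS$, and $\norm{T(u)-T(u')}/\norm{u-u'}$ is bounded away from zero on $\calS$.
\end{definition}

Let $\kappa\in[0,\infty]$ be such that, for every unit vector $w$, $w^T\mu$ has a $C^\beta$ version on $\bbR^r$ whose derivatives of orders $1,\dots,\beta$ are bounded by $\kappa$. The value $\kappa=\infty$ imposes nothing, and $\kappa=0$ is the classical linearity condition. Algorithm \ref{alg:sub} finds the directions that vary least within cells. It is related to contour regression \cite{Li2005} and to canonical correlation with splines \cite{Fung2002}.

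\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Subspace Estimation}\label{alg:sub}
\KwIn{matrix $A$ with rows $a_i^T$, output of Algorithm \ref{alg:slice}}
\KwPara{$r$}
1. Let $P$ be the orthogonal projection of $\bbR^N$ onto the vectors $(g(z_i))_{i=1}^N$, where $g$ is a polynomial of degree less than $\beta$ on each cell\;
2. Solve $A^T(I-P)Aw=\lambda A^TAw$ for the $r$ smallest eigenvalues\;
\KwOut{an orthonormal basis $\hU$ for the span of these eigenvectors}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Suppose the features are $\Lambda$-regular, and let $\eps\in(0,1)$. In (a) and (b), $C$ depends only on $\eps$, $\Lambda$, and the latent model. We assume $N\ge Cn$ and $d\ge C$, and for suitable $\tau,h$ the conclusion holds with probability at least $1-\eps$.
\begin{enumerate}
\item[(a)] If the link is injective, then $\dist(U,\hU)\le\eps$.
\item[(b)] If the link is smooth injective, then
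\[
\dist(U,\hU)\le C\left(\sqrt{\frac nm}+\min\Big\{\frac\kappa d,\frac1{\sqrt d}\Big\}\right).
\]
\item[(c)] There are a smooth injective latent model and absolute constants $\Lambda,c_1>0$ such that, for $m\ge n_1=n\ge2$, every estimator has error at least $c_1\sqrt{n/m}$ with probability at least $1/8$, for some $U$ and some $\Lambda$-regular features with $\kappa=0$.
\end{enumerate}
\end{theorem}

The bound in (b) is therefore minimax optimal in three cases: if $\kappa=0$; if $N=O(n)$, for any $\kappa$; and if $\kappa=O(1)$ and $d\ge N/n$. The last case includes a fully observed table, where the error is $O(\sqrt n/N)$.

\textbf{Time Complexity.} Algorithms \ref{alg:slice} and \ref{alg:sub} use only linear algebra. In Algorithm \ref{alg:embed}, whiten the vectors $x_i$ on their span. The constraints become $Q_{cc'}\succeq0$ and $\operatorname{tr}Q_{cc'}\le R$, and the convex objective has a Lipschitz constant $O(n^L)$. For fixed $L$, projected subgradient descent therefore takes time polynomial in $n$ and $N$.

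\section{Feature Selection}

Suppose $U$ has at most $s$ nonzero rows. Let $\hat\sigma_l^2=\frac1N\sum_i(a_i^{(l)})^2$. Algorithm \ref{alg:sparse} replaces the trace constraint by a weighted $\ell_1$ constraint, and the random projection by sampling.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Sparse Distribution-Free Embedding}\label{alg:sparse}
\KwIn{features $\{a_i\}_{i=1}^N$, cells from Algorithm \ref{alg:slice}}
\KwPara{$s$, $\gamma$, $R$, $\ell$}
1. Minimize $\calL(q)$ over $q_{cc'}(a)=w_{cc'}^Ta+w^0_{cc'}=-q_{c'c}(a)$, subject to $\sum_l\hat\sigma_l|w_{cc'}^{(l)}|\le R\sqrt s$\;
2. For each unordered pair of cells, draw $\ell s$ coordinates independently with probabilities $\pi_l\propto\hat\sigma_l|w_{cc'}^{(l)}|$, and average the vectors $(w_{cc'}^{(l)}/\pi_l)\mathbf e_l$ to obtain $\tilde w_{cc'}=-\tilde w_{c'c}$ (zero if all weights vanish)\;
3. Define $\hc$ by \eqref{eq:quant}, using $\tilde q_{cc'}(a)=\tilde w_{cc'}^Ta+w^0_{cc'}$\;
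\KwOut{embedding $a\mapsto(\tilde w_{cc'}^Ta)_{c\ne c'}$, and its quantization $\hc$}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
Suppose the link has degree at most one, $U$ has at most $s$ nonzero rows, $\norm U\le1$, and every feature has second moment at most one. Then the conclusion of Theorem \ref{thm:main} holds for Algorithm \ref{alg:sparse} when $N\ge Cs\log(en/s)$ and $d\ge C$. Moreover, the embedding uses at most $Cs$ features.
\end{theorem}

Applying this to both sides gives $m=O((s_1+s_2)\log n)$. No restricted eigenvalue condition is needed.

\section{Hard Cases for Joint Dimensionality Reduction}

Let $r=2$, let the features be $N(0,I_n)$, and let $U$ and $V$ be independent, uniformly random orthonormal frames. Let $\bbP$ be the law of the data, and let $\bbQ$ be the law obtained by replacing the features with independent copies. A nontrivial predictor would distinguish $\bbP$ from $\bbQ$ on held-out entities. Define
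\[
\Adv_\Delta=\sup_g\frac{|\bbE_\bbP g-\bbE_\bbQ g|}{\sqrt{\operatorname{Var}_\bbQ g}},
\]
where $g$ has degree at most $\Delta$ in the features, and depends arbitrarily on the other data.

\begin{theorem}\label{thm:lower}
Fix integers $L,D\ge1$, and let $n\to\infty$, with $\Delta$ allowed to depend on $n$.
\begin{enumerate}
\item[(a)] There is an injective link such that $m$ independent pairs give $\Adv_\Delta\to0$ whenever $m=o((n/\Delta)^L)$.
\item[(b)] There is a link of degree at most $D$ such that dyadic data, with any $d\le N$, give $\Adv_\Delta\to0$ whenever $N=o((n/\Delta)^{D/2})$.
\end{enumerate}
\end{theorem}

A vanishing advantage at $\Delta=\log^2n$ is standard evidence of computational hardness \cite{Kunisky2019}, although it is not a lower bound against all efficient algorithms. In this sense, (a) shows that Theorem \ref{thm:main} has no analogue for independent pairs. Part (b) matches Theorem \ref{thm:main} up to logarithmic factors for every even $D$, and shows that linear sample complexity does not extend to all links of degree three. For odd $D\ge3$, a factor $\sqrt n$ remains between our bounds.

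\newpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs}

An event holds \emph{with high probability} (w.h.p.) if its failure probability tends to zero as $d\to\infty$, uniformly over $N\ge d$, the dimensions, and the feature distributions. The latent model and $\tau$ are fixed in this limit. The constant $C$ may change between lines.

\subsection{Accuracy of Profile Slicing}

Define
\[
F_N=\tfrac1N\big[F(u_i,v_j,t_j)\big]_{i,j},\qquad \varphi(u)=\tfrac1{\sqrt N}\big(F(u,v_j,t_j)\big)_{j=1}^N,\qquad \zeta(u)=W^T\varphi(u).
\]
The rows of $\sqrt NF_N$ are the vectors $\varphi(u_i)$. Since $0\le F\le1$, we have $\norm{F_N}_\rmF\le1$ and $\norm{\zeta(u)}\le1$.

\begin{lemma}\label{lem:conc}
W.h.p., $\norm{\hF-F_N}\le C/\sqrt d$, $K\le4/\tau^2$, and $\frac1N\sum_i\norm{z_i-\zeta(u_i)}^2\le C/(\tau^2d)$.
\end{lemma}

\begin{proof}
We use \cite[Theorem 2.1]{Le2017}. Consider a graph on $N'$ vertices with independent edges of probabilities $p_{ij}$, and let $d_*=N'\max p_{ij}$. That theorem gives the following with probability at least $1-1/N'$. If the edges at any set of at most $10N'/d_*$ vertices are deleted, leaving maximal degree $d'$, then the new adjacency matrix is within $C(\sqrt{d_*}+\sqrt{d'})$ of the original expected adjacency matrix in spectral norm.

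Given the indices and thresholds, $Y$ defines such a bipartite graph, with $N'=2N$, $d_*\le2d$, and $\bbE Y=dF_N$. By the Chernoff bound, a vertex has degree above $2d$ with probability at most $e^{-d/3}$. By Markov's inequality, there are more than $10N/d$ such vertices with probability at most $de^{-d/3}/5$. This proves the first claim.

Once $\norm{\hF-F_N}\le\tau/2$, the matrix $F_N$ has $K$ singular values of size at least $\tau/2$, so $K\le4/\tau^2$. Clipping cannot increase the distance to $\zeta(u_i)$. Hence the last quantity in the lemma is at most $\norm{(\hF-F_N)W}_\rmF^2\le CK/d$.
\end{proof}

Write the singular value expansion of $F$ as $\sum_l\sigma_l\phi_l(u)\chi_l(v,t)$, with $\sigma_1\ge\sigma_2\ge\dots>0$. The singular functions are bounded, because $F$ is. Let $\Pi_J$ be the projection onto the span of $\chi_1,\dots,\chi_J$, and define
\[
T_J(u)=\big(\langle T(u),\chi_l\rangle\big)_{l\le J},\qquad X=\tfrac1{\sqrt N}\big[\chi_l(v_j,t_j)\big]_{j\le N,\,l\le J},\qquad \rho_J=\sum_{l>J}\sigma_l^2 .
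\]

\begin{lemma}\label{lem:iso}
Let $\eta_0>0$. For every sufficiently small $\tau$, w.h.p.\ there are $e_1,\dots,e_N\ge0$ such that $\frac1N\sum_ie_i^2\le\eta_0$ and
\[
\Big|\,\norm{z_i-z_{i'}}-\norm{T(u_i)-T(u_{i'})}\,\Big|\le e_i+e_{i'}\qquad\text{for all } i,i'.
\]
\end{lemma}

\begin{proof}
For fixed $J$, Chebyshev's inequality gives the following limits in probability:
\[
X^TX\to I,\qquad \frac1N\sum_i\norm{\varphi(u_i)-XT_J(u_i)}^2\to\rho_J,\qquad \frac1N\sum_i\norm{(I-\Pi_J)T(u_i)}^2\to\rho_J .
\]
By the second limit, the squared singular values of $F_N$ beyond the $J$-th sum to at most $\rho_J+o(1)$. The same holds for $F_N(I-WW^T)$, whose spectral norm is at most $2\tau$ by Lemma \ref{lem:conc}. Therefore
\[
\frac1N\sum_i\norm{\varphi(u_i)-W\zeta(u_i)}^2=\norm{F_N(I-WW^T)}_\rmF^2\le4J\tau^2+\rho_J+o(1).
\]
Both $W$ and $O=X(X^TX)^{-1/2}$ have orthonormal columns. Hence the claimed inequality holds with
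\[
e_i=\norm{Wz_i-OT_J(u_i)}+\norm{(I-\Pi_J)T(u_i)} .
\]
The preceding bounds and Lemma \ref{lem:conc} give $\frac1N\sum_ie_i^2\le C(J\tau^2+\rho_J)+o(1)$, with $C$ absolute. Choose $J$ large, and then $\tau$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The first lemma shows that the cells can be fitted by polynomials in the true indices. The order of the choices matters. A first compact set fixes the margin and the size of the coefficients. A second, larger set then controls the loss outside the first, and the accuracy of slicing is chosen last.

\begin{lemma}\label{lem:witness}
Suppose the link has degree at most $D$, and $\bbE\norm u^D<\infty$. For every $\gamma\in(0,1)$ there are $B,\tau,h$ such that w.h.p.\ there exist polynomials $g_{cc'}=-g_{c'c}$ on $\bbR^r$, of degree at most $D$ and with coefficients bounded by $B$, for which $q_{cc'}(a)=g_{cc'}(U^Ta)$ satisfies $\calL(q)\le7\gamma$.
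\end{lemma}

\begin{proof}
By Lusin's theorem, there is a compact $E_1\subset E_0$ of probability at least $1-\gamma$ on which $T(u)$ and the coefficients of $p_{T(u)}$ are continuous. By Definition \ref{def:degree} and compactness, we can multiply all the polynomials by one positive constant so that
\begin{align}
p_{T(u')}(u)-p_{T(u)}(u)\ge2\qquad\text{if } u,u'\in E_1,\ \norm{T(u)-T(u')}\ge\gamma. \label{eq:margin}
\end{align}
Let $B\ge1$ bound the coefficients of $p_{T(u')}-p_{T(u'')}$ for $u',u''\in E_1$. Choose $\bar g(u)=C(1+\norm u)^D$ to dominate $1+|g(u)|$ for every polynomial $g$ of degree at most $D$ with coefficients bounded by $B$.

Since $\bar g$ is integrable, Lusin's theorem gives a compact $E_2$ with the same continuity properties, such that $E_1\subset E_2\subset E_0$ and $\bbE[\bar g(u)\mathbf 1(u\notin E_2)]\le\gamma$. The function $p_{T(u')}(u)-p_{T(u)}(u)$ is continuous on $E_2\times E_2$, and vanishes where $T(u)=T(u')$. Hence there is $\eta\in(0,\gamma)$ such that
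\begin{align}
|p_{T(u')}(u)-p_{T(u)}(u)|\le1\qquad\text{if } u,u'\in E_2,\ \norm{T(u)-T(u')}\le3\eta. \label{eq:close}
\end{align}
By Lemma \ref{lem:iso}, choose $\tau$ so that w.h.p.\ the fraction of $i$ with $e_i>\eta$ is at most $\gamma/\max_{E_2}\bar g$. Set $h=\eta\tau/2$, so that every cell has diameter $h\sqrt K\le\eta$.

Call $i$ \emph{good} if $e_i\le\eta$ and $u_i\in E_1$. Call a cell $c$ \emph{represented} if it contains a good index. In that case choose one such index $i_c$, and put $p_c=p_{T(u_{i_c})}$. Define $g_{cc'}=p_{c'}-p_c$ if both cells are represented. Let $g_{cc'}=1$ if only $c$ is represented, $g_{cc'}=-1$ if only $c'$ is, and $g_{cc'}=0$ otherwise.

The $i$-th summand in \eqref{eq:loss} is always at most $\bar g(u_i)$. Thus the indices with $u_i\notin E_2$ contribute at most $2\gamma$ w.h.p., by the law of large numbers. Those with $u_i\in E_2$ and $e_i>\eta$ contribute at most $\gamma$.

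Now let $u_i\in E_2$, $e_i\le\eta$, and $c=c(i)$. If $c$ is not represented, then $u_i\notin E_1$ and the summand is at most $2$. If $c$ is represented, then $\norm{T(u_i)-T(u_{i_c})}\le3\eta$, and \eqref{eq:close} gives
\[
g_{cc'}(u_i)\ge p_{c'}(u_i)-p_{T(u_i)}(u_i)-1\ge-1
\]
for every represented $c'$. The summand is again at most $2$. If moreover $u_i\in E_1$ and $c'$ is far from $c$, then $\norm{T(u_i)-T(u_{i_{c'}})}\ge4\gamma-3\eta\ge\gamma$. In that case \eqref{eq:margin} improves the bound to $g_{cc'}(u_i)\ge1$. Hence good indices contribute nothing. W.h.p.\ a fraction at most $2\gamma$ of the $u_i$ lie outside $E_1$, so the total is at most $2\gamma+\gamma+4\gamma$.
\end{proof}

We keep these choices. W.h.p.\ the number of cells is at most the constant $k=(2/h+2)^{4/\tau^2}$, and a fraction at least $1-3\gamma$ of the indices are good.

\begin{lemma}\label{lem:gen}
Let $\mathcal Q$ be a fixed class of functions whose sets $\{q>0\}$ have VC dimension at most $\nu$, where $\nu\ge1$. There is $C$, depending only on $\gamma$ and the latent model, such that for $N\ge C\nu$ and $d\ge C$ the following holds with probability at least $1-2\gamma$. For every antisymmetric family $q_{cc'}\in\mathcal Q$ with $\calL(q)\le9\gamma$, the map $\hc$ in \eqref{eq:quant} is $157\gamma$-sufficient.
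\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of good indices whose summand in \eqref{eq:loss} is less than one. Then $|\mathcal I|\ge(1-12\gamma)N$. For $i\in\mathcal I$, the cell $c(i)$ qualifies in \eqref{eq:quant} at $a=a_i$. By antisymmetry, two far cells cannot both qualify, so $\hc(a_i)$ is not far from $c(i)$. Consequently, if $i,i'\in\mathcal I$ and $\hc(a_i)=\hc(a_{i'})$, then
\[
\norm{T(u_i)-T(u_{i'})}\le\norm{z_i-z_{i'}}+2\eta\le8\gamma+3\eta\le11\gamma .
\]
Fix a finite $\gamma$-net $\mathcal N$ inside the compact set $T(E_1)$. We can choose $\theta_c\in\mathcal N$ for each cell so that
\[
\mathcal B=\{a:\norm{T(U^Ta)-\theta_{\hc(a)}}>12\gamma\}
\]
contains no $a_i$ with $i\in\mathcal I$.

The set $\mathcal B$ is a Boolean combination of at most $k^2$ sets $\{q>0\}$ and of $|\mathcal N|$ fixed sets. By Sauer's lemma, the class of all such combinations has VC dimension at most $C\nu$. For this class, the expected uniform deviation between empirical and true probabilities is at most $C\sqrt{\nu/N}$, under every distribution \cite[Theorem 8.3.23]{Vershynin2018}. For $N/\nu$ large enough, the deviation is at most $\gamma$ with probability at least $1-\gamma$. Then $\bbP[a\in\mathcal B]\le13\gamma$. Any two profiles are within distance one, so
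\[
\bbE\norm{T(u)-\theta_{\hc(a)}}^2\le144\gamma^2+13\gamma\le157\gamma .
\]
The conditional expectation given $\hc(a)$ does at least as well.
\end{proof}

\textbf{We can now prove Theorem \ref{thm:main}.} Take $\gamma=\eps/200$, and apply Lemma \ref{lem:witness} with $D=2L$. Let $\bar x(u)$ list the monomials of degree at most $L$ in $u$. Then $\bar x(U^Ta)=\Gamma x(a)$ for some matrix $\Gamma$. We can write $g_{cc'}=\bar x^TH_{cc'}\bar x$, where $H_{cc'}=-H_{c'c}$ is symmetric and $\norm{H_{cc'}}\le CB$. Let $H_{cc'}^+$ be its positive part, and set $Q_{cc'}=\Gamma^TH_{cc'}^+\Gamma$. These matrices represent the functions in Lemma \ref{lem:witness}. Moreover, w.h.p.,
\[
\frac1N\sum_ix_i^TQ_{cc'}x_i\le\frac{CB}N\sum_i\norm{\bar x(u_i)}^2\le 2CB\,\bbE\norm{\bar x(u)}^2 .
\]
Choose $R$ to be the right-hand side. The solution $q$ in Step 1 of Algorithm \ref{alg:embed} then has $\calL(q)\le8\gamma$.

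Let $Q_{cc'}$ now denote that solution. Given the data, $\norm{G_{cc'}x_i}^2$ is distributed as $x_i^TQ_{cc'}x_i$ times an average of $\ell$ squared standard Gaussians. Hence
\[
\bbE\,|\calL(\tilde q)-\calL(q)|\le\sum_{c\ne c'}\frac1N\sum_i\bbE\,\big|\norm{G_{cc'}x_i}^2-x_i^TQ_{cc'}x_i\big|\le k^2R\sqrt{2/\ell}.
\]
Choose the constant $\ell$ so that this is at most $\gamma^2$. Then $\calL(\tilde q)\le9\gamma$, except with probability $\gamma$.

For fixed $a$, the value $\norm{Gx(a)}^2-\norm{G'x(a)}^2$ is a quadratic polynomial in the $2\ell\binom{n_1+L}{L}$ entries of $G$ and $G'$. By Warren's bound on sign patterns, the VC dimension of such a class is at most a constant times the number of parameters \cite{Goldberg1995}. Lemma \ref{lem:gen}, with $\nu=O(\ell n^L)$, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\bA=AU$ and $\tA=A\tU=M+\Xi$, where $M$ and $\Xi$ have rows $\mu(u_i)^T$ and $\xi_i^T$. Define
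\[
\delta=\norm{(I-P)\bA}_\rmF/\sqrt N,\qquad \delta'=\norm{(I-P)M}/\sqrt N .
\]

\begin{lemma}\label{lem:eig}
There are $c_0,C>0$, depending only on $\Lambda$, $r$, and $\eps$, such that for $N\ge Cn$ the following holds with probability at least $1-\eps/2$. If $\rank P\le c_0N$ and $\delta\le c_0$, then $\delta'\le C$ and
\[
\dist(U,\hU)\le C\delta\big(\sqrt{n/N}+\delta'\big).
\]
\end{lemma}

\begin{proof}
For $N\ge n$, the empirical second moment matrix of $N$ i.i.d.\ sub-Gaussian vectors deviates from its mean by at most $C\sqrt{n/N}$, at any fixed confidence level \cite[Section 4.7]{Vershynin2018}. We may therefore assume
\[
\norm{A^TA/N-I}\le C\sqrt{n/N}\le\tfrac12,\qquad (2\Lambda)^{-1}I\preceq\Xi^T\Xi/N\preceq CI .
\]
In particular, $\delta'\le(\norm{\tA}+\norm\Xi)/\sqrt N\le C$.

Condition on the $u_i$, $b_j$, $t_j$, the set $\Omega$, and the responses. This fixes $P$, $\bA$, and $M$. The $\xi_i$ remain independent, centered, and sub-Gaussian, because the responses depend on $a_i$ only through $u_i$. Thus the conditional mean of $\norm{\Xi^T(I-P)\bA}_\rmF^2$ is at most $CnN\delta^2$, and Markov's inequality gives
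\begin{align}
\tfrac1N\norm{\tA^T(I-P)\bA}\le C\delta\sqrt{n/N}+\delta\delta'. \label{eq:cross}
\end{align}
Let $P'$ project onto the sum of the ranges of $P$ and $M$, so that $\rank P'\le c_0N+n$. For fixed unit vectors $\omega$ and $w$, the variable $\omega^T\Xi w$ is conditionally sub-Gaussian with norm at most $C\Lambda$. A union bound over nets gives $\norm{P'\Xi}\le C\sqrt{c_0N+n}$. For small $c_0$ and large $N/n$, it follows that for all $w$,
\begin{align}
\norm{(I-P)\tA w}^2\ge\norm{(I-P')\Xi w}^2=\norm{\Xi w}^2-\norm{P'\Xi w}^2\ge\frac N{4\Lambda}\norm w^2. \label{eq:gap}
\end{align}

Testing the Rayleigh quotient on the range of $U$ shows that the $r$ smallest eigenvalues in Algorithm \ref{alg:sub} are at most $2\delta^2$. Let $w=U\bar w+\tU\tilde w$ be a unit eigenvector for one of them. The inner product of the eigenvalue equation with $\tU\tilde w$ reads
\[
\norm{(I-P)\tA\tilde w}^2=-\tilde w^T\tA^T(I-P)\bA\bar w+\lambda\norm{\tA\tilde w}^2+\lambda\tilde w^T\tA^T\bA\bar w .
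\]
By \eqref{eq:cross}, \eqref{eq:gap}, and $\norm{\tA^T\bA}\le C\sqrt{nN}$,
\[
\Big(\frac1{4\Lambda}-3\delta^2\Big)\norm{\tilde w}\le C\delta\big(\sqrt{n/N}+\delta'\big).
\]
The $r$ eigenvectors are orthogonal for $A^TA/N$, whose spectrum lies in $[\frac12,\frac32]$. They therefore form a well-conditioned basis of their span, and the lemma follows.
\end{proof}

\textbf{We begin with part (a).} By the Lusin--Souslin theorem, $u$ is almost surely a Borel function of $T(u)$. Lipschitz maps are dense in $L^2$ of the law of $T(u)$. Given $\eta>0$, choose a Lipschitz $\Psi:\calH\to\bbR^r$ with $\bbE\norm{u-\Psi(T(u))}^2\le\eta$. The range of $P$ contains the vectors that are constant on cells. Within a cell,
\[
\norm{\Psi(T(u_i))-\Psi(T(u_{i'}))}\le\operatorname{Lip}(\Psi)\,(h\sqrt K+e_i+e_{i'}).
\]
Writing the variance in each cell as half the mean squared difference, we get w.h.p.
\[
\delta^2\le4\eta+6\operatorname{Lip}(\Psi)^2\Big(Kh^2+\frac1N\sum_ie_i^2\Big).
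\]
Choosing $\eta$, $\tau$, and $h$ in this order makes $\delta$ as small as we wish. The rank of $P$ is bounded by a constant, so Lemma \ref{lem:eig} applies.

\textbf{For part (b), we first invert finitely many singular functions.} The profile $T(u)$ lies in the closed span of the $\chi_l$ almost surely, and hence for all $u\in\calS$ by continuity. So do its first derivatives, since $\calS$ is the closure of its interior. By compactness, $\Pi_JT\to T$ in $C^1(\calS)$. As $\calS$ is convex, for some $J$ the map $T_J$ is injective on $\calS$ and has an injective derivative there. The inverse function theorem gives local left inverses. A partition of unity combines them into a compactly supported $C^\beta$ map $\Psi:\bbR^J\to\bbR^r$, with $\Psi(T_J(u))=u$ on $\calS$. Set
\[
\tau=\sigma_J/2,\qquad h=C_h\big(N^{-1/r}+d^{-1/2}\big),
\]
where the constant $C_h\ge1$ is chosen below. We have $h\le1$ for large $d$.

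Let $X_l$ be the $l$-th column of $X$, and let $X_l'=N^{-1/2}(\phi_l(u_i))_i$. A variance computation gives
\[
\bbE\norm{F_NX_l-\sigma_lX_l'}^2\le1/N,\qquad \bbE\norm{F_N^TX_l'-\sigma_lX_l}^2\le1/N .
\]
For large $d$, with probability at least $1-\eps/2$, all these norms are at most $C/\sqrt N$, $\norm X\le2$, and the bounds of Lemma \ref{lem:conc} hold. On this event, $\norm{\hF^T\hF X_l-\sigma_l^2X_l}\le C/\sqrt d$ for $l\le J$. On the orthogonal complement of the range of $W$, the eigenvalues of $\hF^T\hF$ are below $\sigma_J^2/4$. Hence $\norm{(I-WW^T)X}\le C/\sqrt d$. Now decompose
\[
T_J(u_i)-X^TWz_i=\big[T_J(u_i)-X^T\varphi(u_i)\big]+X^T(I-WW^T)\varphi(u_i)+X^TW\big[\zeta(u_i)-z_i\big].
\]
The mean square of the first term over $i$ is $\sum_{l\le J}\norm{F_NX_l-\sigma_lX_l'}^2$. Therefore
\begin{align}
\frac1N\sum_i\norm{T_J(u_i)-X^TWz_i}^2\le C/d. \label{eq:fast}
\end{align}

We next bound the rank of $P$. The map $\zeta$ is Lipschitz on $\calS$, with a constant depending only on $F$. Thus the $h$-neighborhood of $\zeta(\calS)$ meets at most $Ch^{-r}\le CN/C_h$ cells. By Lemma \ref{lem:conc}, at most $CN/C_h^2$ of the points $z_i$ lie outside this neighborhood. Each cell contributes a bounded dimension, so $\rank P\le CN/C_h$, with $C$ independent of $C_h$. Fix $C_h$ so that $\rank P\le c_0N$.

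Suppose $g:\bbR^r\to\bbR$ has derivatives of orders $1,\dots,\beta$ bounded by $\kappa'$. Those of $z\mapsto g(\Psi(X^TWz))$ are then bounded by $C\kappa'$. By \eqref{eq:fast} and a Taylor expansion on each cell,
\[
\norm{(I-P)(g(u_i))_i}/\sqrt N\le C\kappa'\big(d^{-1/2}+h^\beta\big)\le C\kappa'/\sqrt d,
\]
where the last step uses $\beta\ge r/2$ and $d\le N$. Taking $g$ to be a coordinate gives $\delta\le C/\sqrt d$. Taking $g=w^T\mu$ gives $\delta'\le C\kappa/\sqrt d$. Part (b) now follows from Lemma \ref{lem:eig}, since $m=Nd$.

\textbf{It remains to prove part (c).} Let $r=1$, and let $y=uv$ plus standard Gaussian noise. Let $u$ and $v$ have unit variance and a density proportional to $\cos^2(\pi x/2x_0)$ on $[-x_0,x_0]$. This link is smooth injective. Let $a=Uu+(I-UU^T)g$ with an independent $g\sim N(0,I_n)$. These features are regular, with $\kappa=0$. For $\omega\in\{\pm1\}^{n-1}$, put
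\[
U_\omega=\big(\sqrt{1-(n-1)\theta^2},\ \theta\omega\big),\qquad \theta=c_2/\sqrt m,
\]
with a small absolute constant $c_2$.

Suppose $\omega$ and $\omega'$ differ in one coordinate. The two laws of $a$ then differ by a planar rotation through an angle $O(\theta)$. The square root of the density in that plane has a square-integrable angular derivative, so the squared Hellinger distance is $O(\theta^2)$. Given the features and $\Omega$, the Kullback--Leibler divergence between the two response laws has mean $2m\theta^2$. The total variation distance between the two experiments is thus at most $C\theta(\sqrt N+\sqrt m)\le1/2$.

By Assouad's lemma \cite{Tsybakov2009}, every estimator of a uniformly random $\omega$ has expected Hamming error at least $(n-1)/4$. Its error is therefore at least $(n-1)/8$ with probability at least $1/8$. For any $\omega,\omega'$, the quantity $\dist(U_\omega,U_{\omega'})^2$ is at least $2\theta^2$ times their Hamming distance. Rounding $\hU$ to the nearest $U_\omega$ proves the claim. \qed

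\subsection{Proof of Theorem \ref{thm:sparse}}

Take $\gamma=\eps/200$. Lemma \ref{lem:witness} with $D=1$ gives affine functions with loss at most $7\gamma$. Their weight vectors $w$ are supported on the set $S$ of nonzero rows of $U$, and satisfy $\norm w\le B\sqrt r$. By Markov's inequality, $\sum_{l\in S}\hat\sigma_l^2\le s/\gamma$ with probability at least $1-\gamma$. By the Cauchy--Schwarz inequality, these functions are then feasible in Algorithm \ref{alg:sparse} for $R=B\sqrt{r/\gamma}$.

Condition on the data, and consider one vector $w$ of the solution and its sampled version $\tilde w$. Each $\tilde w^Ta_i$ has mean $w^Ta_i$, and
\[
\bbE\,\frac1N\sum_i\big((\tilde w-w)^Ta_i\big)^2\le\frac1{\ell s}\sum_{l:\,\pi_l>0}\frac{\hat\sigma_l^2(w^{(l)})^2}{\pi_l}=\frac{\big(\sum_l\hat\sigma_l|w^{(l)}|\big)^2}{\ell s}\le\frac{R^2}\ell .
\]
Hence $\bbE|\calL(\tilde q)-\calL(q)|\le k^2R/\sqrt\ell$, which is at most $\gamma^2$ for a constant $\ell$. Thus $\calL(\tilde q)\le8\gamma$, except with probability $\gamma$. Counting supports and applying Sauer's lemma shows that affine halfspaces with at most $\ell s$ nonzero weights have VC dimension $O(\ell s\log(en/s))$. Lemma \ref{lem:gen} now applies. The embedding uses at most $k^2\ell s$ features. \qed

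\subsection{Proof of Theorem \ref{thm:lower}}

The next lemma adapts the Hermite calculation of \cite{Damian2025} to the block-diagonal frame $\Theta=\operatorname{diag}(U,V)\in\bbR^{2n\times4}$.

\begin{lemma}\label{lem:hermite}
Given $\Theta$, let $(a_i,b_i,o_i)$, $i\le N'$, be i.i.d., where $o_i$ is drawn from a fixed kernel given $(u_i,v_i)$. Suppose that, conditionally on $o_i$, all moments of $(u_i,v_i)$ of order less than $D$ are those of $N(0,I_4)$. If $N'=o((n/\Delta)^{D/2})$, then $\Adv_\Delta\to0$.
\end{lemma}

\begin{proof}
Let $\mathbf h_j$ be the normalized Hermite tensor of order $j$, and let $\psi_j(o)=\bbE[\mathbf h_j(u,v)\mid o]$. Then $\psi_j=0$ for $0<j<D$, and $\bbE\norm{\psi_j}^2\le\binom{j+3}3\le4^j$. Also $\bbE[\mathbf h_j(a,b)\mid o,\Theta]=\Theta^{\otimes j}\psi_j(o)$, and the labels are independent of $\Theta$.

Let $\Theta'$ be an independent copy of $\Theta$, and write $|\mathbf j|=\sum_ij_i$ for $\mathbf j=(j_1,\dots,j_{N'})$. Expanding in the Hermite basis under $\bbQ$ gives
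\[
\Adv_\Delta^2=\sum_{0<|\mathbf j|\le\Delta}\bbE_{\Theta,\Theta'}\prod_{i}\bbE_o\big\langle\psi_{j_i},(\Theta^T\Theta')^{\otimes j_i}\psi_{j_i}\big\rangle .
\]
Each nonzero entry of $\Theta^T\Theta'$ is distributed as a coordinate of a uniform unit vector in $\bbR^n$. Hence $\bbE\norm{\Theta^T\Theta'}^p\le(Cp/n)^{p/2}$. Only those $\mathbf j$ whose nonzero entries are all at least $D$ contribute. At most $(N')^s2^p$ of them have $s$ nonzero entries and total $p$. The hypothesis forces $\Delta=o(n)$, so for large $n$,
\[
\Adv_\Delta^2\le\sum_{s\ge1}(N')^s\sum_{p\ge Ds}8^p\Big(\frac{C\Delta}n\Big)^{p/2}\le2\sum_{s\ge1}\Big[N'\Big(\frac{64C\Delta}n\Big)^{D/2}\Big]^s\to0. \qedhere
\]
\end{proof}

\textbf{We now construct the two links.} In both, $y\in\{\pm1\}$ has conditional mean $f(u,v)$. Let $\vartheta_u$ denote the polar angle of $u\in\bbR^2$. A polynomial of degree less than $j$ in $u$ contains only angular frequencies of absolute value less than $j$.

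For (a), let $\varrho(u)=\norm u/(1+\norm u)$ and
\[
f(u,v)=\tfrac12\cos\big(L(\vartheta_u-\vartheta_v)\big)+\tfrac12\varrho(u)\varrho(v)\cos\big((L+1)(\vartheta_u-\vartheta_v)\big).
\]
The profile determines $e^{\mathrm iL\vartheta_u}$ and $\varrho(u)e^{\mathrm i(L+1)\vartheta_u}$, and hence determines every $u\ne0$. Thus the link is injective. A monomial $g(u,v)$ of degree less than $2L$ has degree less than $L$ in $u$ or in $v$, so $\bbE[gf]=0$. In particular $\bbE f=0$, and $\bbE[g\mid y]=\bbE g+y\,\bbE[gf]=\bbE g$. Apply Lemma \ref{lem:hermite} with $o_i=y_i$, $N'=m$, and $D=2L$.

For (b), let $f(u,v)=\frac12\cos(D(\vartheta_u-\vartheta_v))$. The profile of $u\ne0$ is equivalent to $e^{\mathrm iD\vartheta_u}$. The polynomials
\[
p_{T(u')}(u)=-\operatorname{Re}\big(e^{-\mathrm iD\vartheta_{u'}}(u^{(1)}+\mathrm iu^{(2)})^D\big)
\]
satisfy Definition \ref{def:degree}. Let $o_i=(e^{\mathrm iD\vartheta_{u_i}},e^{\mathrm iD\vartheta_{v_i}})$. Given $o_i$, the two angles are independent and each is uniform on $D$ equally spaced values, while the radii keep their laws. All moments of order less than $D$ are therefore Gaussian, and Lemma \ref{lem:hermite} applies with $N'=N$.

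Finally, under both $\bbP$ and $\bbQ$, the table of responses can be generated from $o_1,\dots,o_N$ by the same independent randomization. Averaging a test over this randomization preserves its two means, and increases neither its variance nor its degree. The bound therefore holds for the dyadic data, for every $d$. \qed

\end{document}
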